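\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Pen}{Pen}
\newcommand{\R}{\mathbb R}

\title{\bf Root-$n$ regression estimation and inference at any level of independent cellwise contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Three-step regression is known to be consistent and asymptotically normal when the data are clean and the covariates have at most exponential tails. We construct an estimator that needs neither restriction. Each cell of the data table, including the response, may be replaced independently by an outlier. The replacement probability of each column is any unknown number below one, and its outlier distribution is unknown and arbitrary. We assume only that the clean covariates give no mass to hyperplanes, that the errors are symmetric and independent of the covariates, and that some slope is nonzero. The new estimator is then strongly consistent and asymptotically normal at rate $\sqrt n$ around the true coefficients, and its covariance matrix can be estimated consistently. No moment, tail, density or parametric condition is used. A small additional fraction $\delta$ of arbitrary casewise outliers causes an error $O(\delta)$. Dummy covariates are also covered. The construction is theoretical, and we give no fast algorithm for its first step.
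\end{abstract}

\section{Introduction}

Classical robust regression assumes that most cases are entirely clean. This fails under the independent contamination model (ICM) of Alqallaf et al.\ (2009), where each cell of the data table has its own chance of being replaced. Even for a low replacement rate, most rows of a wide table contain an outlying cell. Many such cells cannot be recognized, because their values may lie well inside the range of the clean data.

Early regression methods for this setting are the shooting S-estimator (\"Ollerer et al., 2016) and the three-step (3S) regression of Leung, Zhang and Zamar (2016), referred to below as LZZ. The main result of LZZ (Theorem 4.1 and Corollary 4.2) concerns the central model, that is, clean data. If each covariate is continuous and has tails no heavier than exponential, then 3S-regression eventually equals the two-step (2S) regression of Croux et al.\ (2003), and so it is consistent and asymptotically normal. Inference under contamination is studied there by simulation. More recently, Raymaekers and Rousseeuw (2026) proved a cellwise breakdown result for their cellLTS estimator. Centofanti et al.\ (2026) proposed a bootstrap procedure, proved its asymptotic validity, and described the robustness of their method by influence functions and breakdown bounds. Such robustness results limit the effect of contamination without removing it. If an adversary chooses the cells after seeing the data, the effect cannot be removed: Diakonikolas et al.\ (2025) determine the order of the unavoidable error for Gaussian covariates.

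Consistency at a fixed contamination level is known in narrower models. Slawski et al.\ (2021) treat mismatched responses by a two-component mixture with Gaussian errors, and Bordes et al.\ (2013) treat a semiparametric mixture of two regressions with one known component. Identification without side information has also been shown for a misclassified binary regressor (Chen et al., 2008) and for additive measurement error (Schennach and Hu, 2013; Gassiat et al., 2022). An and Hu (2012) observed that a positive probability of an exact measurement makes the correction of measurement error a well-posed problem. We know of no earlier result giving consistency, or even identification, when all columns are contaminated and the covariate, error and outlier distributions are all unspecified.

In this paper, we show that independent cellwise contamination need not cause any asymptotic bias, and that it does not change the rate of convergence. We first prove that the regression coefficients are identified. We then introduce \emph{inversion regression} (I-regression), which estimates the contamination and subtracts it from a set of moment equations. It is consistent and asymptotically normal at every contamination level below one, for arbitrarily heavy tails and for arbitrary outlier distributions, including inliers. A version with a switch also reproduces the conclusion of Theorem 4.1 of LZZ without their tail assumption.

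Several ingredients are standard. These are minimum distance fitting (Donoho and Liu, 1988), the choice of a simplest adequate model (Davies, 1995), moment equations based on characteristic functions (Feuerverger and McDunnough, 1981), one-step estimation (Bickel, 1975), and estimation with redundant parameters (Shapiro, 1986). Analytic continuation is used for identification under unknown noise by Gassiat et al.\ (2022), who impose a tail condition. The main new ingredient is a localization argument that gives both identification and the rank condition behind the $\sqrt n$ rate, with no condition on the tails.

Section~\ref{sec:id} defines the model and states the identification theorem. Section~\ref{sec:est} defines I-regression, and Section~\ref{sec:asy} gives its asymptotic properties. Section~\ref{sec:lim} shows why the remaining restrictions are present, and Section~\ref{sec:con} contains final comments. All proofs are in the supplementary material that follows the references.

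\section{Identifiability under independent contamination}\label{sec:id}

A clean case $Z=(Z_0,\dots,Z_p)=(Y,X)$ follows the model
\begin{equation}\label{eq:model}
Y=\alpha+\beta\cdot X+\varepsilon,\qquad X\sim G,\quad \varepsilon\sim F,\quad \varepsilon \text{ independent of } X .
\end{equation}
Let $P$ be the distribution of $Z$, let $\theta=(\alpha,\beta)$, and let $S=\{j:\beta_j\ne0\}$. We write $\mu(h)$ for $\int h\,d\mu$. The marginal of $\mu$ on coordinate $j$ is $\mu_j$, and its marginal on the other coordinates is $\mu_{-j}$.

For $j=0,\dots,p$, cell $j$ is kept with probability $\lambda_j\in(0,1]$ and is otherwise replaced by a draw from a distribution $Q_j$. The clean case, the $p+1$ decisions and the $p+1$ draws are mutually independent. This is the ICM with independent replacement values. The cellwise scenario simulated by LZZ corresponds to point masses $Q_j$.

Put $r_j=(1-\lambda_j)Q_j$ and $\Lambda=\prod_j\lambda_j$. The distribution $H$ of an observed case satisfies
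\begin{equation}\label{eq:H}
H\Big(\prod_{j} h_j\Big)=P\Big(\prod_{j}\{\lambda_jh_j+r_j(h_j)\}\Big)
\end{equation}
for all bounded functions $h_j=h_j(z_j)$. Replacing $h_j$ by $h_j-r_j(h_j)$ gives the inversion formula
\begin{equation}\label{eq:inv}
H\Big(\prod_{j} \{h_j-r_j(h_j)\}\Big)=\Lambda\,P\Big(\prod_{j}h_j\Big).
\end{equation}
The contamination could therefore be undone if the $r_j$ were known. Theorem~\ref{thm:id} shows that the regression structure supplies the missing information.

\begin{assumption}\label{as:gp}
$G\{x:v\cdot x=c\}=0$ for all $v\ne0$ and $c\in\R$.
\end{assumption}

\begin{theorem}\label{thm:id}
Suppose that Assumption~\ref{as:gp} holds and $\beta\neq0$. Let $P'$ be any model of the form \eqref{eq:model}, with slope $b$ and covariate distribution $G'$, which yields the same $H$ under some contamination $(\lambda',r')$. Then $b_j=\beta_j$ for $j\in S$, the function $(b-\beta)\cdot x$ is $G'$-a.s.\ constant, and $(Y,X_S)$ has the same distribution under $P$ and $P'$. In particular, $b=\beta$ unless $G'$ is concentrated on a hyperplane.
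\end{theorem}

Assumption~\ref{as:gp} holds whenever $G$ has a density. It also allows singular designs such as $(X_1,X_1^2)$ with $X_1$ continuous. Nothing is assumed about $F$ or the $Q_j$.

The idea of the proof is as follows. Every term that distinguishes two explanations of $H$ has a factor $r_j-r_j'$. We construct test functions that annihilate these terms and are supported in an arbitrarily small box. On such a box, the response is nearly a translate of the error. Comparing two boxes cancels the unknown error distribution and leaves the difference of the two translations.

\section{Inversion regression}\label{sec:est}

\subsection{The estimator}

Let $H_n$ be the empirical distribution of the data, and let $t_1,t_2,\dots$ enumerate the dyadic rationals, including $0$. For a finite signed measure $\mu$ on $\R^{p+1}$, put
\[
\|\mu\|=\sum_{k\ge1}2^{-k}\sup_R\Big|\int_R e^{it_ky}\,d\mu(y,x)\Big|,
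\]
where $R$ ranges over products of intervals. A \emph{candidate} $\omega=(a,b,G',F',\lambda,r)$ consists of a model \eqref{eq:model} with coefficients $(a,b)$ and errors symmetric about zero, together with a contamination $(\lambda,r)$. Its observed distribution is $H_\omega$, and its complexity is
\[
\Pen(\omega)=|b|^2+\#\{j:b_j\neq0\}+\sum_{j=0}^p(\log\lambda_j)^2 .
\]
Throughout, $|\cdot|$ is the Euclidean or Frobenius norm. The estimator uses a tolerance $\tau>0$, with default value $\tau=n^{-2/5}$.

\medskip\noindent{\bf Step 1 (initial fit).}
Among the candidates with $\|H_n-H_\omega\|\le\tau$, choose one, $\tilde\omega$, whose complexity is within $\tau$ of the infimum. Let $\hat S=\{j:\tilde b_j\ne0\}$. Estimate the slopes outside $\hat S$ by zero and discard those columns.

\medskip\noindent{\bf Step 2 (corrected moments).}
Let $w(x)=e^{-x^2}$ and define the functions
\[
e_0(u)=e^{iuy},\qquad e_j(u)=w(x_j)\,e^{iub_jx_j}\quad(j\in\hat S).
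\]
For a \emph{level} $L\ge1$, let $\Gamma_L=\{k2^{-L}:k\in\mathbb Z,\ |k|\le4^L\}$. The working parameter $\xi$ consists of
\begin{itemize}[nosep]
\item the coefficients $a$ and $b_j$, $j\in\hat S$;
\item real numbers $f(t)$ and complex numbers $c_0(t)$, for $t\in\Gamma_L\setminus\{0\}$;
\item complex numbers $c_j(u)$, for $j\in\hat S$ and $u\in\Gamma_L$.
\end{itemize}
We require $f(-t)=f(t)$ and $c_j(-u)=\overline{c_j(u)}$ for all $j$, and regard $\xi$ as a real vector. For $t\in\Gamma_L\setminus\{0\}$ and $u=(u_j)_{j\in\hat S}$ with all $u_j$ and $u_j-t$ in $\Gamma_L$, put
\begin{equation}\label{eq:m}
m_{t,u}(\xi)=\{e_0(t)-c_0(t)\}\prod_{j\in\hat S}\{e_j(u_j-t)-c_j(u_j-t)\}
-e^{iat}f(t)\prod_{j\in\hat S}\{e_j(u_j)-c_j(u_j)\}.
\end{equation}
The real and imaginary parts form a vector $m(\xi)$ of bounded functions of a case.

A candidate $\omega$ whose slopes vanish outside $\hat S$ defines a value $\xi(\omega)$ through
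\[
c_j(u)=r_j(e_j(u)),\qquad f(t)=\lambda_0\int\cos(ts)\,dF'(s).
\]
Formula \eqref{eq:inv} and the independence of the error give
\begin{equation}\label{eq:zero}
H_\omega\big(m(\xi(\omega))\big)=0 .
\end{equation}
Set $\tilde\xi=\xi(\tilde\omega)$.

\medskip\noindent{\bf Step 3 (one-step update).}
Let $\Pi$ be the matrix that extracts $(a,b_{\hat S})$ from $\xi$, and put
\[
\hat J=H_n\big(\partial_\xi m(\tilde\xi)\big),\qquad
\hat B=\Pi(\hat J^\top\hat J+\tau I)^{-1}\hat J^\top .
\]
Use the smallest level $L$ for which $|\hat B\hat J-\Pi|\le\tau^{1/4}$, and set
\begin{equation}\label{eq:est}
(\hat\alpha,\hat\beta_{\hat S})=\Pi\tilde\xi-\hat B\,H_n\big(m(\tilde\xi)\big),\qquad
\hat V=\hat B\,H_n\big(m(\tilde\xi)m(\tilde\xi)^\top\big)\hat B^\top .
\end{equation}
After padding with zeros, these are the I-regression estimate $\hat\theta_I$ and its estimated asymptotic covariance matrix.

\medskip
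If no candidate is feasible, if $\hat S$ is empty, or if no level qualifies, both estimates are set to zero. Our results hold for every choice of $\tilde\omega$ in Step 1. If the choice is not measurable, probabilities are understood as outer probabilities.

LZZ turn their filter off when it is not needed, and the same idea can be used here. Let
\[
\Delta_n=\inf_{b}\sup_{s,x'}\big|H_n\{y-b\cdot x\le s,\ x\le x'\}-H_n\{y-b\cdot x\le s\}\,H_n\{x\le x'\}\big|.
\]
The \emph{switched estimate} $\hat\theta_{sw}$ is the 2S-regression estimate $\hat\theta_{2S}$ if $\Delta_n\le n^{-2/5}$ and no covariate column contains a tie. Otherwise it is $\hat\theta_I$.

\subsection{Models with continuous and dummy covariates}\label{sec:dummy}

Suppose that $Y=\alpha+\beta\cdot X+\beta_d\cdot\mathbf D+\varepsilon$, with $\varepsilon$ independent of $(X,\mathbf D)$. The dummy vector $\mathbf D$ is observed correctly and is independent of the contamination of $(Y,X)$. It takes finitely many values $\mathbf d^{(k)}$, each with positive probability, and the matrix with rows $(1,\mathbf d^{(k)})$ has full column rank.

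We apply I-regression within each stratum $\mathbf D=\mathbf d^{(k)}$, with the default tolerance for the size of that stratum. The average of the slope estimates is the estimate of $\beta$. The least squares regression of the estimated intercepts on $(1,\mathbf d^{(k)})$ gives the estimate of $(\alpha,\beta_d)$.

\section{Asymptotic properties of inversion regression}\label{sec:asy}

The following assumption fixes the meaning of the intercept.

\begin{assumption}\label{as:sym}
$F$ is symmetric about zero.
\end{assumption}

Our main result is a deterministic linear expansion of the estimator around the \emph{contaminated} distribution $H$. It covers sampling error and casewise outliers at the same time.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:gp} and~\ref{as:sym} hold and $\beta\ne0$. Let $\lambda_0,\dots,\lambda_p\in(0,1]$ and $Q_0,\dots,Q_p$ be arbitrary. There are a bounded function $\psi$ with $H(\psi)=0$, positive constants $\tau_0$ and $C$, and a function $\varrho$ with $\varrho(\tau)\to0$ as $\tau\to0$, all depending only on $H$, with the following property. For every data set with $\|H_n-H\|\le\tau\le\tau_0$, we have $\hat S=S$ and
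\begin{align}
|\hat\theta_I-\theta-H_n(\psi)|&\le\varrho(\tau)\,\|H_n-H\|+C\tau^{3/2},\label{eq:exp}\\
|\hat\theta_I-\theta|&\le C\big(\|H_n-H\|+\tau^{3/2}\big).\label{eq:lip}
\end{align}
\end{theorem}

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main}, let $n$ cases be drawn independently from $H$. Let at most $n\delta_n$ of them then be replaced by arbitrary cases, possibly after inspection of the sample.
\begin{enumerate}[(a)]
\item If $n^{-2/5}+2\delta_n\le\tau_n\to0$, then $\hat\theta_I\to\theta$ a.s.
\item If $\sqrt n\,\delta_n\to0$ and $\tau_n=n^{-2/5}$, then $\hat\theta_I\to\theta$ a.s.,
\[
\sqrt n(\hat\theta_I-\theta)\to_d N(0,V),\qquad V=H(\psi\psi^\top),
\]
and $\hat V\to V$ a.s. The zero slopes are estimated as exactly zero for all large $n$, a.s. If $F$ has a positive density, the block of $V$ corresponding to $(\alpha,\beta_S)$ is nonsingular.
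\item If $\delta_n=\delta\le\tau_0/3$ and $\tau_n=n^{-2/5}+2\delta$, then $\limsup_n|\hat\theta_I-\theta|\le C'\delta$ a.s., where $C'$ depends only on $H$.
\end{enumerate}
\end{corollary}

\begin{remark}
When $F$ has a positive density, part (b) gives asymptotically exact Wald intervals for the intercept and the nonzero slopes at any fixed level of cellwise contamination. This remains true when almost every row contains an outlier. In part (c), the cellwise contamination affects the constants but contributes no separate bias term.
\end{remark}

The next theorem connects the switched estimate with 2S-regression.

\begin{theorem}\label{thm:switch}
Let the cases be drawn independently from $H$.
\begin{enumerate}[(a)]
\item Suppose that there is no contamination and that each $G_j$ is continuous. Then, a.s., $\hat\theta_{sw}=\hat\theta_{2S}$ for all large $n$.
\item Under the assumptions of Theorem~\ref{thm:main}, one of two cases occurs. Either $\hat\theta_{sw}=\hat\theta_I$ for all large $n$, a.s., or $H$ is itself a central model with the same $\theta$ and $F$ whose covariates satisfy Assumption~\ref{as:gp}. In the second case, (a) applies to $H$.
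\end{enumerate}
\end{theorem}

Part (a) is the conclusion of Theorem 4.1 of LZZ with the tail condition deleted. It needs neither Assumption~\ref{as:gp} nor $\beta\neq0$. Thus $\hat\theta_{sw}$ has the asymptotic behaviour of 3S-regression at every model covered by their theorem, and part (b) extends the guarantee to contaminated models.

LZZ left the asymptotic theory of their procedure for dummy covariates open. For our procedure it follows directly from Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:dummy}
In the setting of Section~\ref{sec:dummy}, suppose that Assumptions~\ref{as:gp} and~\ref{as:sym} hold and $\beta\ne0$. For independent cases and every contamination $(\lambda,r)$, the estimate of $(\alpha,\beta,\beta_d)$ is strongly consistent and asymptotically normal at rate $\sqrt n$.
\end{corollary}

\section{Limits of the results}\label{sec:lim}

At the central model, LZZ allow hyperplanes of mass below $1/2$, and they allow $\beta=0$. Neither can be allowed under contamination. Moreover, our limit theorem, like theirs, holds for each fixed distribution. It cannot hold uniformly over the model.

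\begin{proposition}\label{prop:lim}
\begin{enumerate}[(a)]
\item For any $\epsilon,c\in(0,1)$, there are a dimension $p$ and two models \eqref{eq:model} with different nonzero slope vectors that yield the same $H$ under contamination rates at most $\epsilon$. Both models have normal errors and normal covariate marginals, and their covariates give mass less than $c$ to every hyperplane.
\item If $\beta=0$, the intercept need not be identified, even when $F=N(0,1)$ is known.
\item Consider the models with $p=1$, $0<\beta<1$, normal $G$, $F$ and $Q_1$, $\lambda_0=1$ and $\lambda_1\in\{1/2,1\}$. Every sequence of estimators satisfies
\[
\liminf_n\ \sup\ \Pr\big(|\hat\beta-\beta|\ge n^{-1/4}/2\big)>0,
\]
where the supremum is over these models.
\end{enumerate}
\end{proposition}

\section{Concluding remarks}\label{sec:con}

A filter can remove only the cells that it recognizes as outlying. Under independent contamination, recognizing them is unnecessary. The linear model determines enough about the contamination to subtract it from the estimating equations. This gives $\sqrt n$ inference for the true coefficients, whatever the tails of the covariates and however frequent the outliers are.

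The results concern a new estimator and make no new claim about 3S-regression itself. The dimension $p$ is fixed, and the constants may deteriorate quickly as $\Lambda$ decreases. The guarantee against casewise outliers is a local bias bound, not a high breakdown point. The independence of the replacement values, from each other and from the clean case, is used throughout. Finally, Step 1 is a nonconvex optimization over distributions, and we have not studied finite-sample performance. Finding a practical initial fit is the natural next problem.

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alqallaf, F., Van Aelst, S., Yohai, V.~J., Zamar, R.~H., 2009. Propagation of outliers in multivariate data. Ann Statist 37, 311--331.
\item An, Y., Hu, Y., 2012. Well-posedness of measurement error models for self-reported data. J Econometrics 168, 259--269.
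\item Bickel, P.~J., 1975. One-step Huber estimates in the linear model. J Amer Statist Assoc 70, 428--434.
\item Bordes, L., Kojadinovic, I., Vandekerkhove, P., 2013. Semiparametric estimation of a two-component mixture of linear regressions in which one component is known. Electron J Stat 7, 2603--2644.
\item Centofanti, F., Hubert, M., Rousseeuw, P.~J., 2026. Cellwise and casewise robust multivariate regression with inference. arXiv:2605.08002.
\item Chen, X., Hu, Y., Lewbel, A., 2008. Nonparametric identification of regression models containing a misclassified dichotomous regressor without instruments. Econom Lett 100, 381--384.
\item Croux, C., Van Aelst, S., Dehon, C., 2003. Bounded influence regression using high breakdown scatter matrices. Ann Inst Statist Math 55, 265--285.
\item Davies, P.~L., 1995. Data features. Statist Neerlandica 49, 185--245.
\item Diakonikolas, I., Diakonikolas, J., Kane, D.~M., Lee, J.~C.~H., Pittas, T., 2025. Linear regression under missing or corrupted coordinates. arXiv:2509.19242.
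\item Donoho, D.~L., Liu, R.~C., 1988. The ``automatic'' robustness of minimum distance functionals. Ann Statist 16, 552--586.
\item Feuerverger, A., McDunnough, P., 1981. On the efficiency of empirical characteristic function procedures. J Roy Statist Soc B 43, 20--27.
\item Gassiat, \'E., Le Corff, S., Leh\'ericy, L., 2022. Deconvolution with unknown noise distribution is possible for multivariate signals. Ann Statist 50, 303--323.
\item Lancaster, H.~O., 1969. The Chi-squared Distribution. Wiley, New York.
\item Leung, A., Zhang, H., Zamar, R.~H., 2016. Robust regression estimation and inference in the presence of cellwise and casewise contamination. Comput Statist Data Anal 99, 1--11. arXiv:1509.02564.
\item \"Ollerer, V., Alfons, A., Croux, C., 2016. The shooting S-estimator for robust regression. Comput Statist 31, 829--844.
\item Raymaekers, J., Rousseeuw, P.~J., 2026. Least trimmed squares regression with missing values and cellwise outliers. arXiv:2603.04632.
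\item Schennach, S.~M., Hu, Y., 2013. Nonparametric identification and semiparametric estimation of classical measurement error models without side information. J Amer Statist Assoc 108, 177--186.
\item Shapiro, A., 1986. Asymptotic theory of overparameterized structural models. J Amer Statist Assoc 81, 142--149.
\item Slawski, M., Diao, G., Ben-David, E., 2021. A pseudo-likelihood approach to linear regression with partially shuffled data. J Comput Graph Statist 30, 991--1003.
\item van der Vaart, A.~W., Wellner, J.~A., 1996. Weak Convergence and Empirical Processes. Springer, New York.
\end{list}
\endgroup

\newpage
\appendix
\begin{center}{\Large\bf Supplementary material}\end{center}

\section{Proofs of lemmas and theorems}

Write $U(x)=\beta\cdot x$ and $\varphi(t)=Ee^{it(\alpha+\varepsilon)}$. Note that $\varphi\ne0$ near $0$. A hyperplane $\{v\cdot x=c\}$ is called \emph{relevant} if $v_S\ne0$. A signed measure on $\R^p$ is called \emph{diffuse} if its total variation gives no mass to relevant hyperplanes. Radon measures may be signed and are only required to be locally finite. Distances in $\R^p$ are measured in the maximum norm. A \emph{product function} is a function $\prod_jg_j(x_j)$ with real, continuous, compactly supported factors. Product functions determine Radon measures.

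The Fourier transform of a compactly supported distribution on $\R$ is an entire function. We call the support of the distribution the \emph{spectrum} of that function. The spectrum of a product lies in the sum of the spectra. If two such functions are equal and their spectra lie in disjoint sets, both vanish.

\subsection{Proof of Theorem~\ref{thm:id}}

We begin with two lemmas. Fix a finite signed measure $\mu$ on $\R^p$ and real Radon measures $d_j$ on $\R$, $j\in S$. For an open box $O=\prod_jO_j$, possibly $\R^p$, let $\mathcal V(O)$ be the span of the product functions $\prod_j h_j$ supported in $O$ with $d_j(h_j)=0$ for all $j\in S$. Put
\[
\mathcal V_0(O)=\{h\in\mathcal V(O):\mu(h)=0\},\qquad \gamma_h(t)=\mu(he^{itU}).
\]

\begin{lemma}\label{lem:iso}
For each open box $O$ there is a finite family $\mathcal A$ of affine maps of $\R^p$ with the following properties.
\begin{enumerate}[(i)]
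\item For $\pi\in\mathcal A$, the level sets of $x\mapsto U(x)-U(\pi x)$ are relevant hyperplanes.
\item Let $g$ be a product function supported in $O$ and within distance $\rho>0$ of a point $x$. There is $h\in\mathcal V_0(O)$ such that $h-g$ is supported within distance $\rho$ of $\{\pi x:\pi\in\mathcal A\}$.
\item If $\mu$ is diffuse and $|\mu|(O)>0$, there is a finite set $K$ such that, for every $\rho>0$, some $h\in\mathcal V_0(O)$ supported within distance $\rho$ of $K$ has $\gamma_h\not\equiv0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S'$ be the set of $j\in S$ for which $d_j$ does not vanish on $O_j$. For $j\in S'$, fix $z_j\in O_j\cap\supp d_j$. For each nonempty $A\subset S'$, put into $\mathcal A$ the map $\pi_A$ that replaces $x_j$ by $z_j$ for $j\in A$. Then $U(x)-U(\pi_Ax)=\sum_{j\in A}\beta_j(x_j-z_j)$, so (i) holds for these maps.

Given $\rho$, choose $a_j\in C_c(O_j)$ supported within $\rho$ of $z_j$ with $d_j(a_j)=1$. Replace each factor $g_j$ of $g$, $j\in S'$, by $g_j-d_j(g_j)a_j$. This gives $h^1\in\mathcal V(O)$, and $h^1-g$ is supported within $\rho$ of the points $\pi_Ax$. If $\mu$ vanishes on $\mathcal V(O)$, then (ii) is proved.

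Otherwise, consider the multilinear form
\[
\mu\Big(\prod_{j\in S'}\{d_j(a_j)g_j-d_j(g_j)a_j\}\prod_{j\notin S'}g_j\Big)
\]
in arbitrary functions $g_j,a_j\in C_c(O_j)$. Expanding the product shows that it is the integral of $\prod_j g_j(x_j)\prod_{j\in S'}a_j(x'_j)$ against a Radon measure on $O\times\prod_{j\in S'}O_j$. This measure is nonzero: take a product $\prod_jg_j$ from the definition of $\mathcal V(O)$ with nonzero $\mu$-integral, and take $d_j(a_j)=1$. Fix a point $(x^0,x^1)$ of its support. Let $K_0$ be the finite set of points obtained from $x^0$ by replacing any subset of the coordinates in $S'$ by those of $x^1$.

For every $\rho$, the form is nonzero for some $g_j$ and $a_j$ supported within $\rho$ of $x^0_j$ and $x^1_j$. After normalization, its integrand is a function $h^0\in\mathcal V(O)$ that is supported within $\rho$ of $K_0$ and has $\mu(h^0)=1$. Add to $\mathcal A$ the constant maps with values in $K_0$, which also satisfy (i). Then $h=h^1-\mu(h^1)h^0$ proves (ii).

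For (iii), use (i) to choose $x\in O\cap\supp\mu$ with $U(x)\ne U(\pi x)$ for all $\pi\in\mathcal A$. Let $K=\{x\}\cup\{\pi x:\pi\in\mathcal A\}$. Take $g$ as in (ii) with $\mu(g)\neq0$, and take the corresponding $h$. For small $\rho$, the functions $\gamma_g$ and $\gamma_{h-g}$ have disjoint spectra. Since $\gamma_g(0)\ne0$, their sum $\gamma_h$ is not identically zero.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $\mu=G$ be a diffuse probability measure, let $\nu$ be a real Radon measure on $\R^p$, and let $v\in\R^p$ vanish outside $S$. Let $\mathcal I\subset\R$ have an accumulation point. Suppose that, for some function $\ell:\mathcal I\to\mathbb C$,
\[
\sigma_h(t):=\nu(he^{itU})+it\,G\big((v\cdot x)he^{itU}\big)=\ell(t)\gamma_h(t)
\qquad\text{for all } t\in \mathcal I,\ h\in\mathcal V_0(\R^p).
\]
Then $v=0$. Moreover, there is a real constant $\ell_0$ such that $\ell=\ell_0$ outside a set without accumulation points, and $\nu-\ell_0G$ is concentrated on finitely many relevant hyperplanes.
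\end{lemma}

\begin{proof}
For any $h\in C_c(\R^p)$, both $\sigma_h$ and $\gamma_h$ have spectrum in $U(\supp h)$. By the identity theorem,
\begin{equation}\label{eq:cross}
\sigma_h\gamma_{h'}\equiv\sigma_{h'}\gamma_h\qquad\text{for } h,h'\in\mathcal V_0(\R^p).
\end{equation}
Take $\mathcal A$ and $K$ from Lemma~\ref{lem:iso}. Since $G$ is diffuse, there is $x^*\in\supp G$ such that $U(x^*)-U(\pi x^*)\notin U(K)-U(K)$ for all $\pi\in\mathcal A$. Fix a small $\rho$ and a function $h$ as in part (iii). Let $g$ be any product function supported within $\rho$ of $x^*$, and let $h'$ be the function that part (ii) associates with $g$. By \eqref{eq:cross},
\[
\sigma_h\gamma_g-\sigma_g\gamma_h=\sigma_{h'-g}\gamma_h-\sigma_h\gamma_{h'-g}.
\]
The spectrum of the left side lies within $2\rho\sum_j|\beta_j|$ of $U(K)+U(x^*)$. That of the right side lies within the same distance of $U(K)+\{U(\pi x^*):\pi\in\mathcal A\}$. For small $\rho$ these sets are disjoint, so both sides vanish.

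Since $g$ is arbitrary, for every real $t$ with $\gamma_h(t)\neq0$ we obtain
\[
\nu+it(v\cdot x)G=\frac{\sigma_h(t)}{\gamma_h(t)}\,G
\]
on a fixed neighbourhood of $x^*$. This neighbourhood has positive $G$-mass. Comparing two values of $t$ shows that $v\cdot x$ is $G$-a.e.\ constant there, so $v=0$. It follows that $\sigma_h/\gamma_h$ is a real constant $\ell_0$, and that $\ell(t)=\ell_0$ whenever $\gamma_h(t)\ne0$.

Put $\nu'=\nu-\ell_0G$. By \eqref{eq:cross}, $\nu'(h'e^{itU})\equiv0$ for all $h'\in\mathcal V_0(\R^p)$. Let $x$ be any point with $U(x)\ne U(\pi x)$ for all $\pi\in\mathcal A$. For a product function $g$ supported close to $x$, and the associated $h'$, the two sides of
\[
\nu'(ge^{itU})=-\nu'\big((h'-g)e^{itU}\big)
\]
have disjoint spectra. Hence $\nu'(g)=0$, and $\nu'$ vanishes near $x$. The remaining points form finitely many relevant hyperplanes.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:id}]
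Let $\varphi'$ be the characteristic function of $Y-b\cdot X$ under $P'$, and let $\Lambda'=\prod_j\lambda_j'$. Put $d_j=(r_j-r'_j)/\lambda_j$ for $0\le j\le p$. Then $1+d_j(1)=\lambda'_j/\lambda_j>0$. By \eqref{eq:H} and \eqref{eq:inv},
\begin{equation}\label{eq:compare}
\Lambda'P'\Big(\prod_{j=0}^ph_j\Big)=\Lambda P\Big(\prod_{j=0}^p\{h_j+d_j(h_j)\}\Big).
\end{equation}

\emph{The slopes.} Define a finite signed measure $\mu$ on $\R^p$ by
\[
\mu\Big(\prod_{j=1}^ph_j\Big)=G\Big(\prod_{j\in S}h_j\prod_{j\notin S}\{h_j+d_j(h_j)\}\Big).
\]
It has positive total mass and is diffuse by Fubini's theorem. By \eqref{eq:compare}, its marginal on the covariates outside $S$ is a positive multiple of the corresponding marginal of $G'$.

Apply \eqref{eq:compare} to $e^{ity}h(x)$ with $h\in\mathcal V_0(\R^p)$. The terms containing some $d_j$, $j\in S$, vanish. The remaining term containing $d_0$ is a multiple of $\mu(h)=0$. Hence
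\begin{equation}\label{eq:key}
\Lambda'\varphi'(t)\,\tilde\gamma_h(t)=\Lambda\varphi(t)\,\gamma_h(t),
\qquad\text{where }\tilde\gamma_h(t)=G'(he^{itb\cdot x}).
\end{equation}
Let $O$ and $O'$ be small open boxes around two points $x,x'\in\supp\mu$. By Lemma~\ref{lem:iso}(iii), there are $h\in\mathcal V_0(O)$ and $h'\in\mathcal V_0(O')$ with $\gamma_h,\gamma_{h'}\not\equiv0$. Using \eqref{eq:key} near $t=0$ and the identity theorem, we get
\[
\gamma_h\tilde\gamma_{h'}\equiv\gamma_{h'}\tilde\gamma_h\not\equiv0 .
\]
The spectrum of this function lies in both $\beta\cdot O+b\cdot O'$ and $\beta\cdot O'+b\cdot O$. Shrinking the boxes gives $(b-\beta)\cdot x=(b-\beta)\cdot x'$. So $(b-\beta)\cdot x$ is constant on $\supp\mu$. As $\mu$ is nonzero and diffuse, $b_S=\beta_S$. The relation between the marginals of $\mu$ and $G'$ now shows that $(b-\beta)\cdot x$ is $G'$-a.s.\ constant.

\emph{The distribution.} Moving this constant into the intercept, we may assume that $b=\beta$. In each of the two models, the contamination of the covariates outside $S$ can be \emph{absorbed}, that is, regarded as part of the covariate distribution. This preserves \eqref{eq:model}, the distribution of $(Y,X_S)$, and the diffuseness of $G$. It therefore suffices to prove:
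\begin{equation}\label{eq:claim}
\text{if $G$ is diffuse, $b=\beta$, and $\lambda_j=\lambda_j'=1$ for $j\notin S\cup\{0\}$, then $P=P'$.}
\end{equation}
In this case $\mu=G$. By \eqref{eq:key}, Lemma~\ref{lem:rigid} applies with $\nu=G'$, $v=0$ and $\ell=\Lambda\varphi/(\Lambda'\varphi')$ near zero. By continuity, $\ell_0=\Lambda/\Lambda'>0$. Thus $G'=\ell_0G$ outside finitely many relevant hyperplanes. In particular, no $X_j$ with $j\in S$ is constant under $G'$.

Suppose that $d_j$ has an atom at a point $z$, for some $j\in S$. Since $G_j$ has no atoms, the choices $h_j=1_{\{z\}}$ and $h_j=1$ in \eqref{eq:compare} show that the restriction of $P'$ to $\{x_j=z\}$ is a nonzero multiple of $\delta_z\otimes P'_{-j}$. Under $P'$, the residual $Y-U(X)$ has characteristic function $\varphi'$ conditionally on $X_j=z$. Under $\delta_z\otimes P'_{-j}$, its characteristic function is $\varphi'(t)\,G'(e^{it\beta_j(x_j-z)})$. Equality near $t=0$ forces $X_j=z$ a.s.\ under $G'$, a contradiction.

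So the $d_j$, $j\in S$, have no atoms. By \eqref{eq:compare}, $G'$ is a linear combination of products of a marginal of $G$ with some of these $d_j$. Hence $G'$ is diffuse, and $G'=\ell_0G$ everywhere. This gives $G'=G$ and $\Lambda'=\Lambda$. Finally, \eqref{eq:key} with $\gamma_h\not\equiv0$ gives $\varphi=\varphi'$ outside a discrete set, and so everywhere. This proves \eqref{eq:claim}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The rates $\lambda_j$ need not be identified. The next lemma shows that the complexity criterion selects one value for them. Convergence of candidates means convergence of their real parameters and weak convergence of their measures.

\begin{lemma}\label{lem:cons}
Among the candidates with $H_\omega=H$, there is a unique minimizer $\omega^*$ of $\Pen$. Its coefficients are $\theta$, and it has the true clean distribution of $(Y,X_S)$. If $\|H_{\omega_k}-H\|\to0$ and $\limsup_k\Pen(\omega_k)\le\Pen(\omega^*)$, then $\omega_k\to\omega^*$, and the slope of $\omega_k$ has support $S$ for large $k$.
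\end{lemma}

\begin{proof}
\emph{Compactness.} Suppose that $\|H_{\omega_k}-H\|\to0$ and that $\Pen(\omega_k)$ is bounded. The distribution functions converge uniformly, so $H_{\omega_k}\to H$ weakly. The slopes $b_k$ are bounded and the retention probabilities are bounded away from zero. The clean distributions $P_k$ satisfy $\Lambda_kP_k\le H_{\omega_k}$, and $r_{j,k}\le(H_{\omega_k})_j$, so all these sequences are tight. The distributions of the residuals $Y-b_k\cdot X$ are then tight too. Their medians $a_k$ are therefore bounded, and the error distributions are tight.

So every subsequence has a further subsequence converging to a candidate $\omega$. By \eqref{eq:H}, $H_\omega=H$. As $\Pen$ is lower semicontinuous, a minimizer exists.

\emph{Uniqueness.} By Theorem~\ref{thm:id}, a candidate with $H_\omega=H$ has $b_S=\beta_S$, and its slope can be replaced by $\beta$ after a change of intercept. This lowers $\Pen$ unless $b=\beta$. Absorbing the contamination outside $S\cup\{0\}$ lowers $\Pen$ unless those $\lambda_j$ equal one. By \eqref{eq:claim}, every minimizer therefore has the same clean distribution, namely the true one after absorption. Denote it by $P$ in this proof. By symmetry of the errors, the intercept is $\alpha$. Since $r_j=H_j-\lambda_jP_j$, it remains to determine $\lambda$.

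With $\lambda_A=\prod_{j\in A}\lambda_j$, formula \eqref{eq:H} becomes
\begin{equation}\label{eq:lan}
H\Big(\prod_jh_j\Big)=\sum_{A\subset\{0,\dots,p\}}\lambda_A\,I_A(h)\prod_{j\notin A}H_j(h_j),
\qquad I_A(h)=P\Big(\prod_{j\in A}\{h_j-P_j(h_j)\}\Big).
\end{equation}
The $I_A$ are the interactions of Lancaster (1969). Let $\lambda$ and $\lambda'$ come from two minimizers. Taking $h_j=1$ outside $A$ and $H_j(h_j)=0$ on $A$ shows that $\lambda_A=\lambda'_A$ whenever $I_A\not\equiv0$. Hence $\lambda''_j=(\lambda_j\lambda'_j)^{1/2}$ also satisfies \eqref{eq:lan}. The measures $r''_j=H_j-\lambda_j''P_j$ are nonnegative, because $\lambda_j''\le\max(\lambda_j,\lambda_j')$. This defines another candidate with observed distribution $H$. Strict convexity of $\Pen$ in $(\log\lambda_j)_j$ forces $\lambda=\lambda'$.

\emph{Convergence.} Every limit point of $(\omega_k)$ is a minimizer, so $\omega_k\to\omega^*$. The support of $b_k$ eventually contains $S$. The continuous terms of $\Pen$ converge, so the bound on $\limsup_k\Pen(\omega_k)$ excludes a larger support.
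\end{proof}

From now on, we discard the columns outside $S$ and relabel, so that $S=\{1,\dots,p\}$. The symbols $(P,\lambda,r)$ refer to $\omega^*$ on the remaining columns. At each level, put
\[
\xi^*=\xi(\omega^*),\qquad M(\xi)=H(m(\xi)),\qquad J=\partial_\xi M(\xi^*).
\]
The map $M$ is smooth because of the factor $w$, and $M(\xi^*)=0$. Define the linear space
\[
\mathcal N=\Big\{\eta\in\R^{p+1}:\ \sum_{j=0}^p\eta_j\,P_j\otimes P_{-j}=0\Big\}.
\]
For $\eta\in\mathcal N$, let $T_\eta$ be the map of the working parameter that keeps $(a,b)$ fixed, multiplies $f(t)$ by $e^{\eta_0}$, and changes each $c_j(u)$ so that $H_j(e_j(u))-c_j(u)$ is multiplied by $e^{\eta_j}$. It is smooth in $(\eta,\xi)$ and commutes with restriction to a lower level.

\begin{lemma}\label{lem:rank}
At every level, $M\circ T_\eta=M$ for all $\eta\in\mathcal N$. At all sufficiently high levels,
\[
\ker J=\Big\{\tfrac{d}{ds}T_{s\eta}\xi^*\big|_{s=0}:\eta\in\mathcal N\Big\}.
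\]
In particular, $\ker J\subset\ker\Pi$ at those levels.
\end{lemma}

\begin{proof}
\emph{Invariance.} Use $D_j(u)=\{r_j(e_j(u))-c_j(u)\}/\lambda_j$ as coordinates in place of $c_j(u)$. They vanish at $\xi^*$. By \eqref{eq:H},
\begin{equation}\label{eq:M}
\begin{aligned}
\Lambda^{-1}M_{t,u}={}&P\Big(\{e_0(t)+D_0(t)\}\prod_{j\ge1}\{e_j(u_j-t)+D_j(u_j-t)\}\Big)\\
&-P\Big(\frac{e^{iat}f(t)}{\lambda_0}\prod_{j\ge1}\{e_j(u_j)+D_j(u_j)\}\Big).
\end{aligned}
\end{equation}
Let $E_j$ integrate out coordinate $j$ with respect to $P_j$. These operators are commuting projections. Since $H_j(e_j(u))-c_j(u)=\lambda_j\{P_j(e_j(u))+D_j(u)\}$, the map $T_\eta$ applies
\[
I+(e^{\eta_j}-1)E_j=\exp(\eta_jE_j)
\]
to the $j$th factor of each product in \eqref{eq:M}, for $j=0,\dots,p$. The definition of $\mathcal N$ says that $P\circ\sum_j\eta_jE_j=0$. Thus $P\circ\exp(\sum_j\eta_jE_j)=P$. This proves the invariance and one inclusion for the kernel.

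\emph{The linearized equations.} Write a tangent vector as $(\dot a,v,\dot f,D)$, where $v$ is the slope component. Let $\chi(t)$ be the derivative of $e^{iat}f(t)/\lambda_0$ in this direction. Evaluate the $e_j$ at $b=\beta$, and put $h_u=\prod_{j\ge1}e_j(u_j)$ and $W=\prod_jw(x_j)$. Let $h_{u,-j}$ and $W_{-j}$ be these products without factor $j$. Differentiating \eqref{eq:M}, we find that the vector is in the kernel exactly when
\begin{equation}\label{eq:ker}
\begin{aligned}
&\varphi(t)\sum_{j\ge1}\big\{D_j(u_j-t)\,G(e^{it\beta_jx_j}h_{u,-j})-D_j(u_j)\,G(h_{u,-j})\big\}\\
&\qquad-it\varphi(t)\,G((v\cdot x)h_u)+D_0(t)\,G(e^{-itU}h_u)-\chi(t)\,G(h_u)=0
\end{aligned}
\end{equation}
for all indices $(t,u)$ of the level.

\emph{Finitely many coordinates determine a kernel vector.} Fix a dyadic $s>0$ with $\varphi(s)\ne0$, and consider levels with $s\in\Gamma_L$. Call
\[
\dot a,\quad v,\quad \dot f(s),\quad D_0(s),\quad D_k(0),\quad D_k(s)\qquad(1\le k\le p)
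\]
the \emph{base coordinates}. By symmetry, they also determine the values at $-s$.

Fix $j\ge1$ and put $\kappa=G(e^{is\beta_jx_j}W_{-j})/G(W_{-j})$. Since $G_j$ has no atoms and $\beta_j\ne0$, we have $|\kappa|<1$. For a scalar $q$, use \eqref{eq:ker} with $(t,u_j)=(s,q)$ and with $(t,u_j)=(-s,q-s)$, taking the other $u_k$ to be zero. After division by $\varphi(\pm s)G(W_{-j})$, we get
\[
\kappa D_j(q-s)-D_j(q)=G(e_j(q)R_1),\qquad
\bar\kappa D_j(q)-D_j(q-s)=G(e_j(q)R_2).
\]
Here $R_1$ and $R_2$ are functions of $x$ that are determined by the base coordinates. They do not depend on $q$ and are bounded by a multiple of $1+|x_j|$. Solving gives
\begin{equation}\label{eq:dj}
D_j(q)=-\frac{G\big(e_j(q)(R_1+\kappa R_2)\big)}{1-|\kappa|^2}=d_j(e_j(q)),
\end{equation}
where $d_j$ is a complex Radon measure with density $O(1+|x_j|)$ relative to $G_j$. This holds whenever $q$ and $q-s$ lie in $\Gamma_L$, and in particular for all $q\ge0$ in $\Gamma_L$. Negative arguments are then determined by conjugation.

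Next, fix $t\neq0$ and use \eqref{eq:ker} with $u=0$ and with $u=(t,\dots,t)$. This is a linear system for $D_0(t)$ and $\chi(t)$ with determinant $G(W)^2-|G(We^{itU})|^2$. The determinant is positive because $U(X)$ has no atoms. Consequently,
\begin{equation}\label{eq:det}
\text{a kernel vector is determined by $\dot a$, $v$ and $D_1,\dots,D_p$,}
\end{equation}
and hence by its base coordinates.

The base coordinates of kernel vectors form subspaces of one finite-dimensional space. These subspaces decrease with $L$, so they are constant from some level $L_1$ on. A kernel vector at a level $L\ge L_1$ thus extends uniquely to every higher level. It gives a solution of \eqref{eq:ker} for all dyadic $t\ne0$ and all dyadic $u$. Fix such a solution.

\emph{Passage to measures.} Formula \eqref{eq:dj} now holds for all dyadic $q$. The relation $D_j(-q)=\overline{D_j(q)}$ shows that $d_j$ is real. Put $\nu=\sum_{j\ge1}d_j\otimes G_{-j}$. This measure is diffuse, because the $d_j$ have no atoms.

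For fixed $t$, the left side of \eqref{eq:ker} is the Fourier transform of a finite measure, evaluated at the dense set of points $(u_j\beta_j)_j$. That measure is therefore zero. Multiplying it by $e^{itU}/W$ gives, for all dyadic $t\neq0$,
\begin{equation}\label{eq:meas}
\varphi(t)\sum_{j\ge1}d_j\otimes(e^{itU}G)_{-j}+D_0(t)G
=e^{itU}\big\{\varphi(t)\nu+it\varphi(t)(v\cdot x)G+\chi(t)G\big\}.
\end{equation}
The left side annihilates $\mathcal V_0(\R^p)$, defined with $\mu=G$ and these $d_j$. Lemma~\ref{lem:rigid} applies with $\ell=-\chi/\varphi$ on the small nonzero dyadic numbers. It gives $v=0$ and, as $\nu$ is diffuse, $\nu=\ell_0G$. Moreover, $\chi(t)/\varphi(t)=it\dot a+\dot f(t)/f(t)$ and $\ell_0$ is real, so $\dot a=0$.

Integrate $\nu=\ell_0G$ against $g(x_j)W_{-j}$ with $g\in C_c(\R)$. This bounds $|d_j(g)|$ by a constant times $\sup|g|$, so $d_j$ is finite. Taking marginals in $\nu=\ell_0G$ now gives $d_j=\eta_jG_j$, for real numbers with $\sum_{j\ge1}\eta_j=\ell_0$. Put $\eta_0=-\ell_0$.

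Choose $h\in\mathcal V_0(\R^p)$ with $\gamma_h\not\equiv0$. Integrating $h$ in \eqref{eq:meas} shows that $\chi(t)=\eta_0\varphi(t)$ for every dyadic $t\ne0$ with $\gamma_h(t)\ne0$. These $t$ are dense in $\R$. For each of them, the right side of \eqref{eq:meas} vanishes. Taking the total mass of the left side gives $D_0(t)=\eta_0P(e^{ity})$. Equation \eqref{eq:meas} then says that $\sum_{j\ge0}\eta_jP_j\otimes P_{-j}$ annihilates $e^{ity}g(x)$ for every bounded $g$. By density of these $t$, we conclude that $\eta\in\mathcal N$.

The vector $\frac d{ds}T_{s\eta}\xi^*|_{s=0}$ lies in the kernel. It has $\dot a=0$, $v=0$ and $D_j(q)=\eta_jG_j(e_j(q))$ for $j\ge1$. By \eqref{eq:det}, it equals the given vector.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
All $O$ and $o$ terms refer to $\tau\to0$. They are uniform over data sets with $\|H_n-H\|\le\tau$ and over the choice of $\tilde\omega$.

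\emph{A bound for the moments.} At a fixed level, the components of $m(\xi)$ and $\partial_\xi m(\xi)$ are finite linear combinations of functions $e^{ity}\prod_jg_j(x_j)$ with $t\in\Gamma_L$. The coefficients, the suprema of the $g_j$ and their total variations are bounded for $\xi$ near $\xi^*$. Writing $g_j(x)=g_j(-\infty)+\int1\{s\le x\}\,dg_j(s)$ and using Fubini's theorem, we obtain
\begin{equation}\label{eq:bv}
|\mu(m(\xi))|+|\mu(\partial_\xi m(\xi))|\le C_L\|\mu\|
\end{equation}
for all such $\xi$ and all finite signed measures $\mu$.

\emph{The initial fit.} The candidate $\omega^*$ is feasible in Step 1. Hence $\Pen(\tilde\omega)\le\Pen(\omega^*)+\tau$, and $\|H_{\tilde\omega}-H\|\le2\tau$. Lemma~\ref{lem:cons}, applied along arbitrary sequences, shows that $\hat S=S$ for small $\tau$ and that $\tilde\xi=\xi^*+o(1)$ at each fixed level. By \eqref{eq:zero} and \eqref{eq:bv},
\[
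M(\tilde\xi)=(H-H_{\tilde\omega})(m(\tilde\xi))=O(\tau).
\]

Fix a level $L_1$ at which Lemma~\ref{lem:rank} describes the kernel. The map $(\eta,\zeta)\mapsto T_\eta(\xi^*+\zeta)$ on $\mathcal N\times(\ker J)^\perp$ has a surjective derivative at the origin. Therefore $\tilde\xi=T_\eta(\xi^*+\zeta)$ with $\eta,\zeta=o(1)$. By invariance,
\[
M(\tilde\xi)=M(\xi^*+\zeta)=J\zeta+O(|\zeta|^2).
\]
Since $J$ is injective on $(\ker J)^\perp$, it follows that $\zeta=O(\tau)$. By restriction, at every level $L\le L_1$ we have
\[
\tilde\xi=T_\eta(\xi^*+\zeta),\qquad \eta=o(1),\qquad \zeta=O(\tau).
\]
Let $\mathcal D$ be the derivative of $T_\eta$ at $\xi^*+\zeta$. Differentiating $M\circ T_\eta=M$ and using \eqref{eq:bv}, we get
\begin{equation}\label{eq:J}
\mathcal D=I+o(1),\qquad \Pi\mathcal D=\Pi,\qquad \hat J\mathcal D=J+O(\tau).
\end{equation}

\emph{The selected level.} Let $L^*\le L_1$ be the least level with $\ker J\subset\ker\Pi$. The matrix $\hat B$ minimizes
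\[
|B\hat J-\Pi|^2+\tau|B|^2 .
\]
Comparison with $B=0$ gives $|\hat B|=O(\tau^{-1/2})$. At a level $L<L^*$, take $k\in\ker J$ with $\Pi k\ne0$. By \eqref{eq:J},
\[
(\hat B\hat J-\Pi)\mathcal Dk=-\Pi k+O(\tau^{1/2}),
\]
so this level is rejected for small $\tau$.

At level $L^*$, the equation $BJ=\Pi$ has a unique solution $B^*$ of minimal norm. By \eqref{eq:J}, $B^*\hat J=\Pi+O(\tau)$. Comparison with $B^*$ gives
\[
|\hat B\hat J-\Pi|=O(\tau^{1/2}),\qquad |\hat B|^2\le|B^*|^2+O(\tau).
\]
Thus level $L^*$ is selected for small $\tau$. Every limit point of $\hat B$ solves $BJ=\Pi$ and has norm at most $|B^*|$. Hence $\hat B=B^*+o(1)$.

\emph{The expansion.} At level $L^*$, \eqref{eq:bv} and \eqref{eq:J} give
\[
H_n(m(\tilde\xi))=M(\tilde\xi)+(H_n-H)(m(\tilde\xi))
=\hat J\mathcal D\zeta+H_n(m(\xi^*))+o(1)\|H_n-H\|+O(\tau^2).
\]
Also, $\Pi\tilde\xi-\theta=\Pi\zeta=\Pi\mathcal D\zeta$ and $H_n(m(\xi^*))=O(\|H_n-H\|)$. Substituting into \eqref{eq:est},
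\[
\hat\theta_I-\theta=(\Pi-\hat B\hat J)\mathcal D\zeta-B^*H_n(m(\xi^*))+o(1)\|H_n-H\|+O(\tau^2).
\]
The first term is $O(\tau^{3/2})$. This proves \eqref{eq:exp} and \eqref{eq:lip} with $\psi=-B^*m(\xi^*)$, padded with zeros for the discarded columns.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:main} and~\ref{cor:dummy}}

Let $H_n^0$ be the empirical distribution before the casewise replacements. Then $\|H_n-H_n^0\|\le2\delta_n$. Products of intervals form a Vapnik--Chervonenkis class. Multiplication by $\cos(ty)$ or $\sin(ty)$, for a fixed $t$, does not increase $L_2$ covering numbers. The uniform entropy maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.1) therefore gives
\[
E\sup_R\Big|\int_Re^{ity}\,d(H_n^0-H)\Big|\le C_p\,n^{-1/2}\qquad\text{for every } t.
\]
Thus $E\|H_n^0-H\|\le C_pn^{-1/2}$. Changing one case changes this norm by at most $2/n$. The bounded differences inequality and the Borel--Cantelli lemma give $\|H_n^0-H\|=O(\sqrt{\log n/n})$ a.s.

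In each of (a), (b) and (c), the condition $\|H_n-H\|\le\tau_n\le\tau_0$ therefore holds for all large $n$, a.s. Parts (a) and (c), and the consistency in (b), follow from \eqref{eq:lip}.

In (b), $\tau_n^{3/2}=n^{-3/5}$ and $H_n(\psi)=H_n^0(\psi)+o(n^{-1/2})$. By \eqref{eq:exp},
\[
\sqrt n(\hat\theta_I-\theta)=\sqrt n\,H_n^0(\psi)+o_P(1),
\]
and the central limit theorem applies. Since $\hat B\to B^*$ and $m(\tilde\xi)\to m(\xi^*)$ uniformly in the case, the strong law gives $\hat V\to V$ a.s.

For nonsingularity, work on the columns $S\cup\{0\}$. Let $\omega(\theta')$ be $\omega^*$ with only its coefficients changed to $\theta'$, and write $H'=H_{\omega(\theta')}$. If $F$ has a positive density, the new clean distribution is absolutely continuous with respect to $P$. The contamination is the same, so $H'\ll H$. The map $\theta'\mapsto\xi(\omega(\theta'))$ is smooth, and $H'\to H$ weakly as $\theta'\to\theta$. By \eqref{eq:zero},
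\[
0=H'(m(\xi^*))+\{J+o(1)\}\{\xi(\omega(\theta'))-\xi^*\}.
\]
Multiplying by $B^*$ gives $H'(\psi)=\theta'-\theta+o(|\theta'-\theta|)$. If $c\cdot\psi=0$ $H$-a.s., then $c\cdot H'(\psi)=0$ for all $\theta'$, which forces $c=0$. This completes the proof of Corollary~\ref{cor:main}.

For Corollary~\ref{cor:dummy}, the covariate distribution in each stratum is absolutely continuous with respect to $G$, so it satisfies Assumption~\ref{as:gp}. Given the dummy values, the strata are independent samples, and their sizes divided by $n$ converge a.s.\ to positive limits. By Corollary~\ref{cor:main}(b), the stratum estimates are strongly consistent and jointly asymptotically normal. The final estimate is a fixed linear function of them, which maps the true stratum coefficients to $(\alpha,\beta,\beta_d)$. \qed

\subsection{Proof of Theorem~\ref{thm:switch}}

Let $\Delta$ be defined like $\Delta_n$, with $H$ in place of $H_n$. The sets involved form a Vapnik--Chervonenkis class, so $|\Delta_n-\Delta|=O(\sqrt{\log n/n})$ a.s. In (a), $\Delta=0$ and ties have probability zero. This proves (a).

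For (b), suppose first that $\Delta>0$ or that some covariate marginal of $H$ has an atom. Then $\hat\theta_{sw}=\hat\theta_I$ for all large $n$, a.s.

Suppose instead that $\Delta=0$ and that no such atom exists. Then $r_1,\dots,r_p$ have no atoms, and by \eqref{eq:H} the covariate distribution of $H$ satisfies Assumption~\ref{as:gp}. Take a sequence $b_k$ approaching the infimum in $\Delta$. Along a subsequence, the unit vectors $(1,-b_k)/|(1,-b_k)|$ converge to a vector $q=(q_0,\dots,q_p)$. By weak convergence, $q\cdot z$ is independent of $x$ under $H$. If $q_0=0$, then $q\cdot z$ is a function of $x$ that is independent of $x$, and hence constant. This contradicts Assumption~\ref{as:gp}. So $q_0\neq0$, and $H$ is itself a model of the form \eqref{eq:model}.

Apply Theorem~\ref{thm:id} with $P'=H$ and all $\lambda'_j=1$. The slope of this model is $\beta$, and $Y-\beta\cdot X$ has the same distribution under $H$ as under $P$. \qed

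\subsection{Proof of Proposition~\ref{prop:lim}}

(a) Choose $k$ with $(1-\epsilon)^k<c$, and let $p=2k$. Let $X$ be standard normal on the hyperplane $\sum_{j\le k}x_j=\sum_{j>k}x_j$. Any $2k-1$ of its coordinates have a joint density. Put $Y=\sum_{j\le k}X_j+\varepsilon$ with an independent normal error. Replace each covariate independently, with probability $\epsilon$, by a draw from its own marginal distribution. Call the resulting distribution $H$.

Absorbing the contamination of the last $k$ columns gives a model with slope $(1,\dots,1,0,\dots,0)$. Its covariates have normal marginals. Conditionally on at least one of those $k$ cells being replaced, they have a joint density. So every hyperplane has mass at most $(1-\epsilon)^k$. Absorbing the contamination of the first $k$ columns gives a model of the same kind with slope $(0,\dots,0,1,\dots,1)$. Both models yield $H$.

(b) Let $\lambda_0=1/2$. The choices $(\alpha,Q_0)=(0,N(1,1))$ and $(\alpha,Q_0)=(1,N(0,1))$ give the same $H$.

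(c) Let $\Phi_\rho$ be the standard bivariate normal distribution with correlation $\rho$. It is a central model with slope $\rho$. Contaminating the covariate of $\Phi_{2\rho}$ at rate $1/2$ with $Q_1=N(0,1)$ gives $H'=(\Phi_{2\rho}+\Phi_0)/2$.

By Mehler's formula, $d\Phi_\rho/d\Phi_0=\sum_{k\ge0}\rho^k\mathsf h_k(x)\mathsf h_k(y)$, where the $\mathsf h_k$ are the orthonormal Hermite polynomials. Since $H'\ge\Phi_0/2$,
\[
\chi^2(\Phi_\rho\,\|\,H')\le2\sum_{k\ge2}(2^{k-1}-1)^2\rho^{2k}=O(\rho^4).
\]
For $\rho=n^{-1/4}$, the $\chi^2$ divergence between the $n$-fold products is thus at most a constant $C$ for large $n$.

Let $E$ be the event $|\hat\beta-\rho|<\rho/2$. If $E$ has probability below $1/2$ under $\Phi_\rho$, the estimator errs by at least $\rho/2$ with probability above $1/2$ in that model. Otherwise, the Cauchy--Schwarz inequality shows that $E$ has probability at least $1/\{4(1+C)\}$ under $H'$, where the true slope is $2\rho$. \qed

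\end{document}
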